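\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,colonequals}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{On the Exact Worst-Case Average Regret of Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compute the worst-case limiting average regret of projected Adam for all moment decay parameters $\beta_1,\beta_2\in[0,1)$. Heilman and Mohanty showed in 2026 that this quantity is positive. For $L$-Lipschitz convex functions on $[-1,1]$, stabilizer $\eps=0$ and step sizes such as $\alpha/\sqrt t$, it equals $L$ if $\beta_1\le\beta_2$, it is given by an explicit formula if $\beta_2<\beta_1<\sqrt{\beta_2}$, and otherwise it equals $2L$, the largest value possible for any method. When $\beta_1\le\beta_2$ we find the exact value for every $\eps\ge0$ and every range of slopes. One sequence of linear functions produces this value for all $\beta_1,\beta_2$ at once. We also show that the theorem of Heilman and Mohanty holds with no assumption on the step sizes, and we give exact values for AdaMax and Muon.
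\end{abstract}

\maketitle

\section{Introduction}

An online minimization method on $[-1,1]$ chooses a point $x_t\in[-1,1]$ at each time $t\ge1$, pays $f_t(x_t)$, and only then observes the slope $f_t'(x_t)$. Its regret after $T$ steps is
\[
R_T\colonequals\sum_{t=1}^Tf_t(x_t)-\min_{x\in[-1,1]}\sum_{t=1}^Tf_t(x).
\]
If each $f_t$ is convex and $L$-Lipschitz, then projected gradient descent achieves $R_T/T\to0$ \cite{zink}, while every method satisfies $R_T/T\le2L$. We determine where Adam lies between these extremes.

\begin{definition}[\textbf{Projected Adam {\cite{kb}}}]
Let $b\colonequals\beta_1$ and $q\colonequals\beta_2$ belong to $[0,1)$, let $\eps\ge0$, and let $\alpha_1,\alpha_2,\ldots>0$. Starting from $x_1\in[-1,1]$ and $m_0=v_0=0$, put $g_t\colonequals f_t'(x_t)$ and
\begin{equation}\label{moments}
m_t\colonequals bm_{t-1}+(1-b)g_t,\qquad v_t\colonequals qv_{t-1}+(1-q)g_t^2,\qquad h_t\colonequals\frac{m_t}{\sqrt{v_t}+\eps},
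\end{equation}
\begin{equation}\label{update}
x_{t+1}\colonequals\Pi_{[-1,1]}(x_t-\alpha_th_t),\qquad\forall\,t\ge1.
\end{equation}
Here $\Pi$ is the nearest point projection, and $h_t\colonequals0$ if its denominator vanishes.
\end{definition}

Reddi, Kale and Kumar \cite{rkk} discovered that $R_T/T$ need not tend to $0$ when $\beta_1<\sqrt{\beta_2}$. Heilman and Mohanty removed this restriction, and they did so with uniformly bounded slopes.

\begin{theorem}[{\cite[Theorems 1.5 and 5.1]{hm}}]\label{thm:hm}
Suppose $\alpha_t\to0$, $\alpha_{t+1}/\alpha_t\to1$ and $\sum_t\alpha_t=\infty$. For any $\beta_1,\beta_2\in[0,1)$ and $\eps\ge0$ there is $\delta\in(0,1)$ such that, on the linear functions with repeating slopes $2+\delta,-1,-1$, Adam satisfies $R_T/T\to2\delta/3$.
\end{theorem}

The example depends on $\beta_1,\beta_2$, and its regret can be very small. The sign conditions in \cite[Lemma 3.1]{hm} require $\beta_1\delta<(1-\beta_1)^2$, so that $2\delta/3<1/135$ for the common choice $\beta_1=0.9$. Theorem \ref{thm:hm} therefore leaves open how large the average regret can be, and how its worst case depends on the parameters.

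\subsection{Our Contribution}

Let $L>0$ and $0\le\ell\le L$. Call a sequence of convex differentiable functions $f_t\colon[-1,1]\to\R$ \emph{$(\ell,L)$-admissible} if $\ell\le|f_t'(x)|\le L$ for all $t,x$. For fixed $\beta_1,\beta_2,x_1$ and $(\alpha_t)$, define
\[
W(\ell,L,\eps)\colonequals\sup\Big\{\limsup_{T\to\infty}\frac{R_T}{T}\colon (f_t)\text{ is }(\ell,L)\text{-admissible}\Big\}.
\]
The answers are expressed through
\begin{equation}\label{sigma}
\sigma\colonequals
\begin{cases}
1,&\text{if }\beta_1\le\beta_2,\\[2pt]
\dfrac{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}{1-\beta_1},&\text{if }\beta_2<\beta_1<\sqrt{\beta_2},\\[8pt]
0,&\text{otherwise},
\end{cases}
\end{equation}
\begin{equation}\label{Lambda}
\Lambda(\ell,L,\eps)\colonequals\sup_{s\in[\ell,L],\ s>0}\ \frac{2(L-s)}{2+\eps/L+\eps/s}.
\end{equation}
In particular, $\Lambda(\ell,L,0)=L-\ell$.

We call the step sizes \emph{standard} if they are nonincreasing, $\alpha_t\to0$ and $t\alpha_t\to\infty$. An example is $\alpha_t=\alpha/\sqrt t$. We call them \emph{weakly vanishing} if $\sum_t\alpha_t=\infty$ and $\{t\colon\alpha_t>\eta\}$ has density zero for every $\eta>0$. Standard step sizes are weakly vanishing, and so are those of Theorem \ref{thm:hm}.

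\begin{theorem}[Main]\label{thm:main}
Let $\beta_1,\beta_2\in[0,1)$, $\eps\ge0$, $L>0$, $\ell\in[0,L]$ and $x_1\in[-1,1]$.
\begin{itemize}
\item[(i)] For standard step sizes,
\[
W(0,L,0)=\frac{2L}{1+\sigma}.
\]
If in addition $\beta_1\le\beta_2$, then $W(\ell,L,\eps)=\Lambda(\ell,L,\eps)$.
\item[(ii)] For weakly vanishing step sizes, there is a $(0,L)$-admissible sequence of linear functions on which Adam with $\eps=0$ satisfies $R_T/T\to2L/(1+\sigma)$.
\item[(iii)] For weakly vanishing step sizes, there is an $(\ell,L)$-admissible sequence of linear functions, not depending on $\beta_1$, $\beta_2$ or $x_1$, on which $R_T/T\to\Lambda(\ell,L,\eps)$.
\end{itemize}
\end{theorem}

The worst case thus has two transitions. For $\beta_1=0.9$, say, $W(0,L,0)=L$ for all $\beta_2\ge0.9$, however close $\beta_2$ is to $1$, and $W(0,L,0)=2L$ for all $\beta_2\le0.81$. This is not an artifact of taking $\eps=0$, since $W(\ell,L,\eps)\to2L/(1+\sigma)$ as $\ell,\eps\to0$ (Remark \ref{rem:cont}).

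Under the hypotheses of Theorem \ref{thm:hm}, and with the same bounds $1\le|f_t'|\le3$, part (iii) replaces $2\delta/3$ by $\Lambda(1,3,\eps)\ge6/(3+2\eps)$. By part (i), this cannot be improved when $\beta_1\le\beta_2$ and the step sizes are standard. For $\eps=0$ it is within two percent of optimal for all other parameters too.

\begin{theorem}\label{thm:13}
For standard step sizes and all $\beta_1,\beta_2\in[0,1)$,
\[
2\le W(1,3,0)\le\frac{27-9\sqrt2}{7}=2.0388\ldots
\]
The first inequality is an equality if $\beta_1\le(3+\beta_2)/4$. The second is sharp in the limit $\beta_1\to1$ with $\beta_2=0$.
\end{theorem}

If one only wants nonzero average regret, all conditions on the step sizes can be dropped.

\begin{theorem}\label{thm:any}
Let $(\alpha_t)$ be any sequence of positive numbers. For any $\beta_1,\beta_2\in[0,1)$, $\eps\ge0$ and $x_1\in[-1,1]$, there is a $(1,3)$-admissible sequence of linear functions on which Adam satisfies $\limsup_{T\to\infty}R_T/T>0$.
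\end{theorem}

We do not obtain a general formula for $W(\ell,L,\eps)$ when both $\beta_1>\beta_2$ and $\ell+\eps>0$.

\subsection{Outline of Proof of Theorem \texorpdfstring{\ref{thm:main}}{Main}}

\begin{itemize}
\item Alternate long runs of the slope $L$ with long runs of negative slopes. For $\eps=0$ we have $h_t\approx1$ on the former. On the latter, slopes that decay to $0$ at the right rate give $h_t\approx-1/\sigma$.
\item The two drifts balance when the positive runs have density $p=1/(1+\sigma)$. An averaging argument positions the runs, given the step sizes, so that $x_t\to1$. The average regret is then $2pL$.
\item Conversely, \eqref{update} is gradient descent for the slopes $h_t$, so it has regret $o(T)$ for those slopes. It therefore suffices to bound $m_t-\lambda h_t$ on average, for one well chosen $\lambda\ge0$.
\item This bound comes from an averaged estimate for $m_t/\sqrt{v_t}$ when $b\le q$, and from a pointwise estimate when $q<b<\sqrt q$.
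\end{itemize}

\subsection{Organization}

Sections \ref{sec:runs} and \ref{sec:drift} prepare the lower bounds, and Section \ref{sec:upper} prepares the upper bounds. They are combined in Section \ref{sec:main} to prove Theorem \ref{thm:main}. Theorems \ref{thm:13} and \ref{thm:any} are proven in Sections \ref{sec:13} and \ref{sec:any}. Section \ref{sec:variants} treats AdaMax and Muon.

\subsection{Further Discussion and Related Work}

\subsubsection{Counterexamples}

The plan of driving $x_t$ to the wrong endpoint is that of \cite{rkk,hm}. Zhang et al.\ \cite[Section 6]{anon} recently carried the three-periodic example over to other denominators, again with average regret $2\delta/3$ for a small $\delta$. The view of Adam as a form of sign descent is developed in \cite{bh}. The idea of exploiting it through long blocks is sketched in \cite[Section 1.4.2]{hm}, for unconstrained quadratics and with block lengths depending on $\beta_1,\beta_2$.

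\subsubsection{Choosing the parameters after the functions}

For a fixed smooth finite sum, Adam converges to a neighborhood of the critical points if $\beta_1<\sqrt{\beta_2}$ and $\beta_2$ exceeds a problem-dependent threshold \cite{zhang}. Theorem \ref{thm:main}(iii) rules out an analogue for online regret: on a single sequence of functions, every choice of $\beta_1,\beta_2$ has the same positive average regret.

\subsubsection{The size of the Adam update}

Xie and Li \cite[Lemma 4.2]{xl} bound the average size of $m_t/\sqrt{v_t}$ when $\beta_1\le\beta_2$, and they show by an example that this condition is needed for their results on AdamW. Lemma \ref{lem:size}(a) is a form of their estimate, and its proof uses their idea of telescoping logarithms. The Cauchy--Schwarz bound in Lemma \ref{lem:size}(b) is well known; see \cite{gt} for a continuous-time version. The effect of exponentially decaying gradients on the update has also been studied before, for example in \cite{bai}. Lemma \ref{lem:compare} combines the regret bound of \cite{zink} with a summation by parts for the momentum, as in \cite{ala}.

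\section{Moments along Long Runs}\label{sec:runs}

Let $P\subseteq\N=\{1,2,\ldots\}$. A \emph{run} is a maximal interval of integers contained in $P$ or in $\N\setminus P$. Let $j(t)\ge1$ be the position of $t$ within its run. Given $\gamma_1,\gamma_2,\ldots\in(0,L]$, our examples are
\begin{equation}\label{slopes}
f_t(x)=g_tx,\qquad g_t\colonequals\begin{cases}L,&t\in P,\\-\gamma_{j(t)},&t\notin P.\end{cases}
\end{equation}
Write $a(r)\colonequals r/(r+\eps)$ for $r\ge0$, with $a\equiv1$ if $\eps=0$.

\begin{definition}
Let $0<p\le1$. A real sequence $(h_t)$ is \emph{$p$-balanced on $P$} if there are $\kappa,C>0$ such that, for all $t\ge1$,
\[
h_t\le\begin{cases}\kappa\,(1_P(t)-p)+C/j(t),&\text{if }p<1,\\ C-\kappa\,(1-1_P(t))\sqrt{j(t)},&\text{if }p=1.\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:runs}
For any $P\subseteq\N$, the sequence $(h_t)$ given by \eqref{moments} and \eqref{slopes} is $p$-balanced on $P$ in each of the following cases.
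\begin{itemize}
\item[(a)] $\gamma_j=s\in(0,L]$ and $p=a(s)/(a(L)+a(s))$, for any $b,q,\eps$.
\item[(b)] $\gamma_j=L/j$ and $p=1/2$, for $\eps=0$ and any $b,q$.
\item[(c)] $\gamma_j=L(q/b)^j$ and $p=1/(1+\sigma)$, for $\eps=0$ and $q<b<\sqrt q$.
\item[(d)] $\gamma_j=Lb^j$ and $p=1$, for $\eps=0$, $b\ge\sqrt q$ and $b>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $j=j(t)$. Implied constants below do not depend on $t$. By \eqref{moments},
\begin{equation}\label{unroll}
m_t=b^jm_{t-j}+(1-b)\sum_{i=0}^{j-1}b^ig_{t-i},\qquad v_t=q^jv_{t-j}+(1-q)\sum_{i=0}^{j-1}q^ig_{t-i}^2,
\end{equation}
where $|m_{t-j}|\le L$ and $0\le v_{t-j}\le L^2$. If $t\in P$, then $m_t=L+O(b^j)$, $v_t=L^2+O(q^j)$ and $v_t\ge(1-q)L^2$. Hence $h_t=a(L)+O(1/j)$.

If $t\notin P$, put $M\colonequals-m_t/\gamma_j$ and $V\colonequals v_t/\gamma_j^2\ge1-q$, so that $h_t=-M/(\sqrt V+\eps/\gamma_j)$.

In case (a), $M$ and $V$ are $1+O(1/j)$, so $h_t=-a(s)+O(1/j)$.

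In case (b), for $0\le i<j$ we have $j\le(i+1)(j-i)$, and therefore
\[
1\le\frac{\gamma_{j-i}}{\gamma_j}=1+\frac{i}{j-i}\le1+\frac{i(i+1)}{j}.
\]
So \eqref{unroll} again gives $M,V=1+O(1/j)$, and $h_t=-1+O(1/j)$.

In case (c), let $\omega\colonequals b^2/q<1$. Then $b^i\gamma_{j-i}/\gamma_j=q^i\gamma_{j-i}^2/\gamma_j^2=\omega^i$, so
\[
M=\frac{1-b}{1-\omega}+O(\omega^j),\qquad V=\frac{1-q}{1-\omega}+O(\omega^j),\qquad h_t\stackrel{\eqref{sigma}}{=}-\frac1\sigma+O(1/j).
\]

In these three cases, $h_t=a_++O(1/j)$ on $P$ and $h_t=-a_-+O(1/j)$ off $P$, for constants $a_\pm>0$. The claim follows with $\kappa=a_++a_-$ and $p=a_-/\kappa$.

In case (d), \eqref{unroll} and $q\le b^2$ give $M\ge(1-b)j-1$ and $V\le1+j\le2j$. Thus
\[
h_t\le(1-q)^{-1/2}-(1-b)\sqrt{j/2},\qquad\forall\,t\notin P.
\]
Since $h_t$ is bounded on $P$, the proof is complete.
\end{proof}

\section{Drift Toward the Wrong Endpoint}\label{sec:drift}

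We first deal with the projection.

\begin{lemma}\label{lem:proj}
Suppose $(x_t)$ satisfies \eqref{update}, and
\begin{equation}\label{driftcond}
\lim_{T\to\infty}\sum_{t=1}^T\alpha_th_t=-\infty,\qquad\limsup_{r\to\infty}\ \sup_{T\ge r}\ \sum_{t=r}^T\alpha_th_t\le0.
\end{equation}
Then $x_t\to1$. If moreover $f_t(x)=g_tx$, where $(g_t)$ is bounded and $\frac1T\sum_{t=1}^Tg_t\to\mu$, then $R_T/T\to\mu+|\mu|$.
\end{lemma}

\begin{proof}
The numbers $y_t\colonequals1-x_t\in[0,2]$ satisfy $y_{t+1}\le\max(0,y_t+\alpha_th_t)$. By induction, for $T>t_0$,
\[
y_{T+1}\le\max\Big(0,\ 2+\sum_{t=t_0}^T\alpha_th_t,\ \max_{t_0<r\le T}\sum_{t=r}^T\alpha_th_t\Big).
\]
Letting $T\to\infty$ and then $t_0\to\infty$ gives $y_t\to0$. The last assertion follows from $R_T=\sum_{t=1}^Tg_tx_t+|\sum_{t=1}^Tg_t|$.
\end{proof}

Irregular step sizes could concentrate on the positive runs, or at the beginnings of runs, where the moments have not yet settled. The next lemma chooses $P$ so that neither happens. The choice does not involve the constants $\kappa,C$, and this is why one sequence will work for all $\beta_1,\beta_2$.

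\begin{lemma}\label{lem:schedule}
Let $(\alpha_t)$ be weakly vanishing and let $0<p\le1$. There is a set $P\subseteq\N$, depending only on $(\alpha_t)$ and $p$, such that
\begin{itemize}
\item[(a)] $P$ has density $p$, and $\{t\colon j(t)\le J\}$ has density zero for every $J$;
\item[(b)] every sequence $(h_t)$ that is $p$-balanced on $P$ satisfies \eqref{driftcond}.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\alpha(I)\colonequals\sum_{t\in I}\alpha_t$. For integers $n\ge n_0\colonequals\lceil4/p\rceil$, put
\[
d_n\colonequals\lfloor pn^2\rfloor-3n\in[1,n^2-3n],\qquad w_n\colonequals n^5(n+1),\qquad\eta_n\colonequals\frac1{nw_n}.
\]

\textbf{Step 1. One window.} Let $I$ be an interval of $w_n$ integers. Cut it into $n^3+n^2$ consecutive cells of length $n^3$, numbered from $0$. For each shift $\nu\in\{0,\ldots,n^2-1\}$, let $P_\nu$ be the union of the cells numbered
\[
\nu+in^2+d,\qquad0\le i<n,\quad0\le d<d_n.
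\]
Let $E_\nu$ be the union of the cells numbered $\nu+in^2$ or $\nu+in^2+d_n$, with $0\le i<n$. These are the cells where membership in $P_\nu$ changes. The last $3n+1$ cells avoid $P_\nu$, and hence so do the last $(n+1)^3$ elements of $I$.

A given cell lies in $P_\nu$ for at most $d_n$ shifts, and in $E_\nu$ for at most two shifts. By averaging, we can select a shift $\nu$ with
\begin{equation}\label{shift}
\alpha(P_\nu)+n\,\alpha(E_\nu)\le\frac{d_n+2n}{n^2}\,\alpha(I)\le\Big(p-\frac1n\Big)\alpha(I).
\end{equation}

\textbf{Step 2. Construction of $P$.} Since $(\alpha_t)$ is weakly vanishing, we can choose integers $T_{n_0}<T_{n_0+1}<\cdots$ inductively with the following properties. The interval $(T_n,T_{n+1}]$, called \emph{stage $n$}, is a union of consecutive windows of length $w_n$, we have $\alpha((T_n,T_{n+1}])\ge n$, and
\begin{equation}\label{sparse}
w_n\big(1+\#\{t\le T+w_n\colon\alpha_t>\eta_n\}\big)\le T/n,\qquad\forall\,T\ge T_n.
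\end{equation}
A window of stage $n$ is \emph{idle} if it contains some $t$ with $\alpha_t>\eta_n$, and \emph{active} otherwise. Let $P$ and $E$ be the unions, over all active windows, of the sets $P_\nu$ and $E_\nu$ selected in Step 1.

Let $T$ belong to stage $n$. As $w_n$ increases and $\eta_n$ decreases with $n$, \eqref{sparse} shows that the idle windows meeting $[1,T]$, together with the window containing $T$, have total length at most $T/n$. In an active window of stage $n$, the set $P$ occupies the fraction $d_n/(n^2+n)$, which tends to $p$, and only $2n=o(w_n)$ runs begin there. Apart from the first run, no run begins outside an active window. This proves (a).

We also have
\begin{equation}\label{age}
j(t)>n^3\qquad\text{for all }t\notin E\text{ in stage }n.
\end{equation}
Indeed, if the run of $t$ begins in the window of $t$, then it contains a whole cell of $E$ preceding $t$. Otherwise it contains the $n^3$ integers preceding that window, since none of them is in $P$.

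\textbf{Step 3. The drift.} Let $(h_t)$ be $p$-balanced on $P$ with constants $\kappa,C$, and let $H\ge\kappa$ be an upper bound for $(h_t)$. We claim that for every large $n$ there is $\kappa_n\ge\kappa$ such that
\begin{equation}\label{majorant}
h_t\le\kappa_n\Big(1_P(t)+n1_E(t)-p+\frac1{2n}\Big)\qquad\text{for all }t\text{ in stage }n.
\end{equation}
If $p<1$, take $\kappa_n=\kappa$. On $E$ use $H\le\kappa(n-1)$, and off $E$ use \eqref{age} and $C/n^3\le\kappa/(2n)$. If $p=1$, take $\kappa_n=2nH$. On $P\cup E$ the right side of \eqref{majorant} is at least $H$, and elsewhere \eqref{age} gives $h_t\le C-\kappa n^{3/2}\le-\kappa_n$. This proves the claim.

Let $I$ be a window of stage $n$, with $n$ large. By \eqref{shift} and \eqref{majorant} if $I$ is active, and by \eqref{majorant} alone if $I$ is idle,
\[
\sum_{t\in I}\alpha_th_t\le-\frac{\kappa}{2n}\alpha(I).
\]
So the sum over all of stage $n$ is at most $-\kappa/2$. The sum over any subinterval of $I$ is at most $H/n$: it is at most $Hw_n\eta_n$ if $I$ is active, and $h_t<0$ on $I$ if $I$ is idle. Any finite interval in $(T_n,\infty)$ consists of whole windows and at most two partial windows, so the sum of $\alpha_th_t$ over it is at most $2H/n$. Both parts of \eqref{driftcond} follow.
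\end{proof}

\section{Comparison with Gradient Descent}\label{sec:upper}

\begin{lemma}\label{lem:compare}
Let the step sizes be standard, and let $\lambda,c\ge0$. Suppose that for every sequence $(g_t)$ with $\ell\le|g_t|\le L$, the sequence $(h_t)$ is bounded and
\begin{equation}\label{certificate}
m_t-\lambda h_t\le c_t+\Phi_{t-1}-\Phi_t,\qquad\forall\,t\ge1,
\end{equation}
for some bounded $(\Phi_t)$ and some $c_t\ge0$ with $\limsup_T\frac1T\sum_{t=1}^Tc_t\le c$. Then $W(\ell,L,\eps)\le2c$.
\end{lemma}

\begin{proof}
By convexity, $R_T\le\max_{u=\pm1}\sum_{t=1}^Tg_t(x_t-u)$. Negating $x_1$ and all $g_t$ negates all $m_t,h_t,x_t$, so it suffices to treat $u=-1$. Let $y_t\colonequals x_t+1\in[0,2]$. By \eqref{update}, $y_{t+1}^2\le(y_t-\alpha_th_t)^2$. Since $1/\alpha_t$ is nondecreasing,
\begin{equation}\label{ogd}
\sum_{t=1}^Th_ty_t\le\sum_{t=1}^T\frac{y_t^2-y_{t+1}^2}{2\alpha_t}+\sum_{t=1}^T\frac{\alpha_th_t^2}{2}\le\frac2{\alpha_T}+\sum_{t=1}^T\frac{\alpha_th_t^2}{2}=o(T).
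\end{equation}
Also $y_{t+1}-y_t\to0$, so summation by parts gives $\sum_{t=1}^Ty_t(\Psi_t-\Psi_{t-1})=o(T)$ for every bounded $(\Psi_t)$. Apply this to $(m_t)$ and to $(\Phi_t)$. Since $g_t=m_t+\frac b{1-b}(m_t-m_{t-1})$, we get
\[
\sum_{t=1}^Tg_ty_t=\sum_{t=1}^Tm_ty_t+o(T)\stackrel{\eqref{certificate}}{\le}\lambda\sum_{t=1}^Th_ty_t+2\sum_{t=1}^Tc_t+o(T)\stackrel{\eqref{ogd}}{\le}2cT+o(T).\qedhere
\]
\end{proof}

For a sequence $y=(y_t)_{t\ge1}$, define $(\A_by)_0\colonequals0$ and $(\A_by)_t\colonequals b(\A_by)_{t-1}+(1-b)y_t$. Thus $m=\A_bg$ and $v=\A_q(g^2)$. Jensen's inequality gives $(\A_by)_t^2\le(\A_b(y^2))_t$. The two averages are related by
\begin{equation}\label{filter}
(\A_by)_t=k(\A_qy)_t+\theta(\A_b\A_qy)_{t-1},\qquad k\colonequals\frac{1-b}{1-q},\quad\theta\colonequals1-k=\frac{b-q}{1-q}.
\end{equation}
To check this, note that $\A_b$ multiplies the formal series $\sum_ty_t\zeta^t$ by $\frac{1-b}{1-b\zeta}$, and that $k+\theta\zeta\frac{1-b}{1-b\zeta}=k\frac{1-q\zeta}{1-b\zeta}$.

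\begin{lemma}\label{lem:size}
Let $|g_t|\le L$ for all $t$. Put $u_t\colonequals m_t/\sqrt{v_t}$, with $u_t\colonequals0$ if $v_t=0$.
\begin{itemize}
\item[(a)] If $b\le q$, then $m_t^2\le kv_t$ for all $t$, and $\limsup_T\frac1T\sum_{t=1}^T|u_t|\le1$.
\item[(b)] If $q<b<\sqrt q$, then $m_t^2\le v_t/\sigma^2$ for all $t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Here $k\ge1$. With $\bar v\colonequals\A_bv$, Jensen's inequality and \eqref{filter} give
\[
m_t^2\le(\A_b(g^2))_t=kv_t-(k-1)\bar v_{t-1}\le kv_t.
\]
This finishes the proof if $b=q$ or if all slopes vanish. Otherwise $q>0$, and there is $t_0$ such that $v_t,\bar v_t>0$ for all $t\ge t_0$. For $t>t_0$, let $\rho\colonequals v_t/\bar v_{t-1}$. Concavity of the logarithm gives
\[
\log\frac{\bar v_t}{\bar v_{t-1}}=\log(b+(1-b)\rho)\ge(1-b)\log\rho\ge(1-b)(1-1/\rho).
\]
Hence
\[
u_t^2\le1+(k-1)(1-1/\rho)\le1+\frac{k-1}{1-b}\log\frac{\bar v_t}{\bar v_{t-1}}.
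\]
Summing and using $\bar v_T\le L^2$ gives $\sum_{t=1}^Tu_t^2\le T+O(1)$. Now apply Cauchy--Schwarz.

(b) By Cauchy--Schwarz,
\[
m_t^2\le(1-b)^2\sum_{i=0}^{t-1}\Big(\frac{b^2}q\Big)^i\ \sum_{i=0}^{t-1}q^ig_{t-i}^2\le\frac{(1-b)^2\,v_t}{(1-b^2/q)(1-q)}=\frac{v_t}{\sigma^2}.\qedhere
\]
\end{proof}

\section{Main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both directions use the identity
\begin{equation}\label{twopoint}
\frac{a(s)L-a(L)s}{a(L)+a(s)}=\frac{L-s}{2+\eps/L+\eps/s},\qquad\forall\,s>0.
\end{equation}

\textbf{Step 1. Lower bounds.} Take $(\gamma_j)$ and $p$ from any case of Lemma \ref{lem:runs}, take $P$ from Lemma \ref{lem:schedule}, and define $f_t$ by \eqref{slopes}. By Lemma \ref{lem:schedule}(a),
\[
\frac1T\sum_{t=1}^Tg_t\to\mu\colonequals pL-(1-p)\lim_{j\to\infty}\gamma_j.
\]
By Lemmas \ref{lem:runs}, \ref{lem:schedule}(b) and \ref{lem:proj}, we have $x_t\to1$ and $R_T/T\to\mu+|\mu|$.

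For (ii), use case (b), (c) or (d), according to the three cases of \eqref{sigma}. Each time $\gamma_j\to0$ and $p=1/(1+\sigma)$, so $\mu=L/(1+\sigma)$.

For (iii) with $\ell+\eps>0$, the supremum in \eqref{Lambda} is attained at some $s>0$. Use case (a) with this $s$. Then $\mu=\Lambda(\ell,L,\eps)/2$ by \eqref{twopoint}. If $\ell=\eps=0$, use case (b), which gives $\mu=L/2=\Lambda(0,L,0)/2$. In cases (a) and (b), neither $(\gamma_j)$ nor $p$ depends on $b,q,x_1$, and so neither do the functions.

This proves (ii), (iii) and the lower bounds in (i). From now on the step sizes are standard.

\textbf{Step 2. Upper bound for $b\le q$.} Put $c\colonequals\Lambda(\ell,L,\eps)/2\in[0,L/2]$ and $\lambda\colonequals(L-c)/a(L)>0$. We claim that
\begin{equation}\label{dual}
|r-\lambda a(r)|\le c,\qquad\forall\,r\in[\ell,L].
\end{equation}
By continuity we may assume $r>0$. By \eqref{Lambda} and \eqref{twopoint}, $a(r)L-a(L)r\le c\,(a(L)+a(r))$, which rearranges to $\lambda a(r)-r\le c$. In the other direction, $0\le a(r)\le a(L)$ and $L+\eps-\lambda=c/a(L)\ge0$, so
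\[
r-\lambda a(r)=a(r)(r+\eps-\lambda)\le a(L)(L+\eps-\lambda)=c.
\]
This proves \eqref{dual}. Since $\ell\sqrt{1-q^t}\le\sqrt{v_t}\le L$, it follows that
\[
|m_t-\lambda h_t|=|u_t|\cdot\big|\sqrt{v_t}-\lambda a(\sqrt{v_t})\big|\le(c+o(1))|u_t|.
\]
Also $|h_t|\le|u_t|\le\sqrt k$. By Lemma \ref{lem:size}(a), we may apply Lemma \ref{lem:compare} with $c_t=|m_t-\lambda h_t|$ and $\Phi_t=0$. Hence $W(\ell,L,\eps)\le\Lambda(\ell,L,\eps)$. In particular $W(0,L,0)\le L$.

\textbf{Step 3. Upper bound for $b>q$.} If $b\ge\sqrt q$, then $\sigma=0$, and the trivial bound $R_T\le2LT$ suffices. If $q<b<\sqrt q$, then $|h_t|\le1/\sigma$ by Lemma \ref{lem:size}(b), and we claim
\begin{equation}\label{line}
m_t\le L\,\frac{1+\sigma h_t}{1+\sigma a(L)}.
\end{equation}
The right side is nonnegative, so assume $m_t>0$. Then $1\ge m_t/L$ and $h_t\ge m_t/(L+\eps)=a(L)m_t/L$, which together give \eqref{line}. Lemma \ref{lem:compare} with $c=L/(1+\sigma a(L))$ and $\lambda=\sigma c$ yields
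\begin{equation}\label{middle}
W(\ell,L,\eps)\le\frac{2L}{1+\sigma a(L)}.
\end{equation}
Taking $\ell=\eps=0$ completes the proof.
\end{proof}

\section{Slopes Bounded Away from Zero}\label{sec:13}

The step sizes in this section are standard. Suppose $(g_t)$ is periodic with nonzero terms, and let $\mu$ be its mean. As in \cite[Section 2]{hm}, the recursions \eqref{moments} are contractions, so $(h_t)$ approaches a periodic sequence exponentially fast. Call the mean $D$ of that sequence the \emph{drift}. The partial sums of $h_t-D$ are bounded, so Abel summation gives $\sum_{t=r}^T\alpha_th_t=D\sum_{t=r}^T\alpha_t+O(\alpha_r)$. For $f_t(x)=g_tx$, Lemma \ref{lem:proj} therefore shows that
\begin{equation}\label{periodic}
D<0\quad\Longrightarrow\quad\lim_{T\to\infty}R_T/T\ge2\mu.
\end{equation}

\begin{remark}\label{rem:cont}
We have $W(\ell,L,\eps)\to2L/(1+\sigma)$ as $\ell,\eps\to0$. The upper bound follows from $\Lambda\le L$, from \eqref{middle}, or from $W\le2L$, according to the case. For the lower bound, fix $0<p'<1/(1+\sigma)$. Take $(\gamma_j)$ as in the proof of Theorem \ref{thm:main}(ii), and let $P$ be $N$-periodic with one run of length $\lfloor p'N\rfloor$ per period. As $N\to\infty$, the mean of the slopes \eqref{slopes} tends to $p'L$, and by Lemma \ref{lem:runs} their drift at $\eps=0$ is eventually negative. For fixed $N$, the slopes are bounded away from zero and the drift is continuous in $\eps$. So \eqref{periodic} applies for all small $\ell,\eps$.
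\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:13}]
Theorem \ref{thm:main} gives $W(1,3,0)\ge2$, with equality if $b\le q$. So let $b>q$. Then $1-b\le k<1$ and $0<\theta<1$ in \eqref{filter}.

\textbf{Step 1. A criterion.} Let $\lambda,c\ge0$, and let $S\colon\R\to\R$ be convex. We claim that $W(1,3,0)\le2c$ provided that
\begin{equation}\label{criterion}
m\Big(1-\frac\lambda r\Big)+\frac{S(m)-S(z)}{k}\le c
\end{equation}
whenever $1\le r\le3$, $|e|\le r$, $|z|\le3$ and $m=ke+\theta z$.

To see this, let $1\le|g_t|\le3$, and put $e_t\colonequals(\A_qg)_t$, $z_t\colonequals(\A_b\A_qg)_t$ and $r_t\colonequals\max(1,\sqrt{v_t})$. Then $|e_t|\le r_t\le3$ and $|z_t|\le3$. Since $v_t\ge1-q^t$, the sequence $(h_t)$ is bounded and $h_t=m_t/r_t+o(1)$. By \eqref{filter},
\[
m_t=z_{t-1}+k(e_t-z_{t-1}),\qquad z_t=z_{t-1}+(1-b)(e_t-z_{t-1}).
\]
Since $S$ is convex and $0<1-b\le k$,
\[
\frac{S(z_t)-S(z_{t-1})}{1-b}\le\frac{S(m_t)-S(z_{t-1})}{k}.
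\]
So \eqref{criterion} implies \eqref{certificate} with $\Phi_t=S(z_t)/(1-b)$ and $c_t=c+o(1)$. Lemma \ref{lem:compare} proves the claim.

\textbf{Step 2. The case $b\le(3+q)/4$.} This condition says that $\theta\le3/4$. Take $\lambda=2$, $c=1$ and $S(x)=\theta\max(-x-1,0)$. If $m\ge-1$, then $S(m)=0\le S(z)$. Also $m\in[-1,3]$ and $1-2/r\in[-1,1/3]$, so \eqref{criterion} holds.

If $m<-1$, put $y\colonequals-m$ and $w\colonequals\max(1,-z)$. Then $1<y\le kr+\theta w$, and the left side of \eqref{criterion} equals
\[
y\Big(\frac2r-1\Big)+\frac\theta k(y-w).
\]
This is affine in $y$, and at $y=1$ it is at most $1$. At $y=kr+\theta w$ it equals
\[
k(2-r)+\theta r+\theta w\Big(\frac2r-2\Big)\le k(2-r)+\theta\Big(r+\frac2r-2\Big).
\]
The right side is convex in $r$. It equals $1$ at $r=1$, and $8\theta/3-1\le1$ at $r=3$. So \eqref{criterion} holds, and $W(1,3,0)=2$.

\textbf{Step 3. The general upper bound.} Take $\lambda=(15+9\sqrt2)/14$, $c=3-\lambda$ and $S(x)=\theta\lambda\min(x,0)^2/6$. This $\lambda$ solves $(4\lambda-3)^2=12\lambda(3-\lambda)$. If $m\ge0$, the left side of \eqref{criterion} is at most $3(1-\lambda/3)=c$. If $m=-y<0$, then convexity and $(m-z)/k=(e-m)/\theta$ give
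\[
\frac{S(m)-S(z)}k\le S'(m)\,\frac{e-m}\theta=-\frac{\lambda y}3(e+y)\le\frac{\lambda y}3(r-y).
\]
Since $1/r\le(4-r)/3$ on $[1,3]$, the left side of \eqref{criterion} is then at most
\[
y\Big(\frac{\lambda(4-y)}3-1\Big)\le\frac{(4\lambda-3)^2}{12\lambda}=c.
\]
Hence $W(1,3,0)\le2c=(27-9\sqrt2)/7$.

\textbf{Step 4. Sharpness.} Let $q=0$, so that $h_t=m_t/|g_t|$. Fix a rational $y\in(1,3)$ and a finite word with letters in $\{-1,-3\}$ and mean $-y$. Let $-H_b<0$ be the drift of its periodic repetition. As $b\to1$, every term of the periodic limit of $(m_t)$ tends to $-y$. Since $1/|g_t|=(4-|g_t|)/3$ for both letters, $H_b\to y(4-y)/3$.

For fixed $b$, form a longer period from many copies of the slope $3$ followed by many copies of the word. Let the period tend to infinity while the proportion of slopes equal to $3$ tends to $p'$. Each of the two junctions changes the sum of $h_t$ over a period by $O(1)$. So the drift tends to $p'-(1-p')H_b$, and the mean slope tends to $3p'-(1-p')y$. Applying \eqref{periodic} and letting $p'$ increase to $H_b/(1+H_b)$ gives $W(1,3,0)\ge2(3H_b-y)/(1+H_b)$. Therefore
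\[
\liminf_{b\to1}W(1,3,0)\ge\frac{6y(3-y)}{3+4y-y^2}.
\]
As $y\to3\sqrt2-3$, the right side tends to $(27-9\sqrt2)/7$.
\end{proof}

\section{Arbitrary Step Sizes}\label{sec:any}

When large steps are frequent, we use the oscillation of the iterates in place of their drift.

\begin{lemma}\label{lem:osc}
Let $y_t=-1$ for $t\le0$, and let $y_1,y_2,\ldots$ be any concatenation of the words $(1,-1)$ and $(1,2,-1)$. Put $g_t\colonequals y_t-y_{t-1}$ and $f_t(x)\colonequals g_tx$. Then $1\le|g_t|\le3$, and $h_t$ has the sign of $y_t$, with $|h_t|\ge c_0\colonequals(1-b)^2/(3+\eps)$. Moreover,
\[
R_T\ge\sum_{t=1}^T|x_{t+1}-x_t|-3,\qquad\forall\,T\ge1.
\]
\end{lemma}

\begin{proof}
The two words produce the slopes $(2,-2)$ and $(2,1,-3)$. Summation by parts gives
\[
m_t=(1-b)^2\sum_{i=1}^\infty b^{i-1}(y_t-y_{t-i}).
\]
If $y_t\in\{-1,2\}$, then every nonzero term of the series has the sign of $y_t$, and the first term has absolute value at least $1$. If $y_t=1$, then the first term is $2$. A negative term then equals $-b^{i-1}$ and has $y_{t-i}=2$. This forces $y_{t-i+1}=-1$, so the preceding term is $2b^{i-2}$. Pairing each negative term with its predecessor shows that the series is at least $2-b\ge1$. Since $v_t\le9$, the assertion about $h_t$ follows.

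Consequently $y_t(x_t-x_{t+1})\ge|x_{t+1}-x_t|$. Comparing with the point $x=0$,
\[
R_T\ge\sum_{t=1}^Tg_tx_t=\sum_{t=1}^Ty_t(x_t-x_{t+1})+y_Tx_{T+1}-y_0x_1\ge\sum_{t=1}^T|x_{t+1}-x_t|-3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
If $(\alpha_t)$ is weakly vanishing, use Theorem \ref{thm:main}(iii).

Suppose $\sum_t\alpha_t<\infty$. Every $(1,3)$-admissible sequence has $|h_t|\le3/\sqrt{1-q}$. So there is $\tau$, independent of the slopes, such that $|x_t-x_\tau|\le1/3$ for all $t\ge\tau$. Use the slope $1$ for $t<\tau$. Choose $\xi\in\{-1,1\}$ with $\xi x_\tau\ge0$, and use the slope $3\xi$ from then on. Then $f_t(x_t)-f_t(-\xi)=3(1+\xi x_t)\ge2$ for all $t\ge\tau$.

In the remaining case, there are $\eta>0$ and $t_0\in\{4,\ldots,9\}$ such that
\[
Z\colonequals\{t\in\{t_0,t_0+6,t_0+12,\ldots\}\colon\alpha_t>\eta\}
\]
has positive upper density. We build a sequence as in Lemma \ref{lem:osc}. Fill the positions $1,\ldots,t_0-2$ with whole words. Then, successively for $t=t_0,t_0+6,\ldots$, fill the positions $t-1,\ldots,t+4$ with
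\[
(1,2,-1,1,2,-1)\quad\text{if }x_t\ge0,\qquad\qquad(1,-1,1,-1,1,-1)\quad\text{if }x_t<0.
\]
This is well defined, since both options have $y_{t-1}=1$ and $x_t$ depends only on the slopes before time $t$. At each such $t$, the step is directed toward an endpoint at distance at least $1$ from $x_t$. So $|x_{t+1}-x_t|\ge\min(1,c_0\eta)$ for all $t\in Z$, and Lemma \ref{lem:osc} gives
\[
R_T\ge\min(1,c_0\eta)\cdot\#(Z\cap[1,T])-3.\qedhere
\]
\end{proof}

\section{AdaMax and Muon}\label{sec:variants}

We follow the definitions in \cite[Sections 9 and 10]{hm}, with $\eps=0$. Both methods keep $m_t$ from \eqref{moments} and the update \eqref{update}. AdaMax uses $v_t\colonequals\max(qv_{t-1},|g_t|)$ and $h_t\colonequals m_t/v_t$. One-dimensional Muon uses $h_t\colonequals\operatorname{sign}(m_t)$.

\begin{theorem}[AdaMax and Muon]
Let the step sizes be standard, let $b\in[0,1)$ and let $q\in(0,1)$. For AdaMax,
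\[
W(0,L,0)=\frac{2L}{1+\sigma'},\qquad\sigma'\colonequals\frac{\max(q-b,0)}{q(1-b)}.
\]
For Muon, $W(0,L,0)=L$.
\end{theorem}

\begin{proof}
For AdaMax, use \eqref{slopes} with $\gamma_j=L\rho^j$, where $\rho\colonequals\max(b,q)$. Then $v_t=|g_t|$ for all $t$. Writing $j=j(t)$, the first identity in \eqref{unroll} gives $h_t=1+O(b^j)$ on $P$, and
\[
h_t\le(b/\rho)^j-(1-b)\sum_{i=0}^{j-1}(b/\rho)^i,\qquad\forall\,t\notin P.
\]
The right side is $-1/\sigma'+O(1/j)$ if $b<q$, and it is $1-(1-b)j$ if $b\ge q$. So $(h_t)$ is $p$-balanced on $P$ with $p=1/(1+\sigma')$. For Muon, use $\gamma_j=L/j$. The proof of Lemma \ref{lem:runs} shows that $m_t$ has the sign of $g_t$ once $j(t)$ is large, so $(h_t)$ is $\frac12$-balanced on $P$. In both cases $\gamma_j\to0$, and Lemmas \ref{lem:schedule} and \ref{lem:proj} give the lower bounds.

The proof of Lemma \ref{lem:compare} applies to both methods, since negating the slopes negates $h_t$. For AdaMax with $b\ge q$, the upper bound is trivial. If $b<q$, then $|g_{t-i}|\le q^{-i}v_t$ gives $|h_t|\le(1-b)/(1-b/q)=1/\sigma'$. As $v_t\le L$, the proof of \eqref{line} gives $m_t\le L(1+\sigma'h_t)/(1+\sigma')$. For Muon, $m_t\le L(1+h_t)/2$. Lemma \ref{lem:compare} now gives both upper bounds.
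\end{proof}

\end{document}
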